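# Sharp Limits on Bridge-Anchored Identification in Small Strata

Claude

*Autonomous unpublished manuscript*

**Summary**

Lee, Jeon and Yang (2026) use bridge outcomes, recorded in a source and a target cohort, to anchor a sensitivity interval for a target mean. The center of the interval and its first-order width, the core, are computed from a working model for the joint source law. We determine how much of each can be recovered without such a model. The outcome lies in $[0,1]$, the bridges take finitely many values with an integer loading, and co-drift holds with coefficient $\gamma>0$. Each stratum supplies $M$ source units and the bridges of $K\ge1$ target units.

For the center, the supremum over bridge sets and populations of the length of the identified set is exactly $1/T_M\{\coth(\gamma/2)\}$, where $T_M$ is the Chebyshev polynomial. One target unit per stratum achieves this bound, and the whole target bridge law does not improve it. If target bridges are pooled across strata, the supremum is one for every $M$.

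For the core we find the worst-case length up to factors depending only on $\gamma$. With $q$ binary bridges and $K=1$, a small fixed accuracy takes order $(1+e^\gamma)^{q/2}$ source units per stratum. A number of source units free of $q$ suffices if order $2^{q/2}$ target units are added, and no design needs fewer units in order. For a fixed bridge set with at least three patterns, and $M$ at least a large multiple of the logarithm of the number of strata, we also obtain the minimax rate for the core.

***Key words:*** Bridge outcomes; Chebyshev polynomials; Exponential tilting; Fractional imputation; Minimax lower bounds; Partial identification; Transportability.

## 1. Introduction

Suppose an outcome is measured in one cohort and its mean is wanted in another. Lee, Jeon and Yang (2026), henceforth LJY, link the cohorts by an exponential tilt that acts jointly on the outcome and on bridge outcomes seen in both. The bridges determine the tilt, which gives the center of a sensitivity interval. The outcome variance that the bridges leave unexplained gives its core.

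Both calculations need the source law of the outcome and the bridges at each covariate value. LJY supply it by a working model, and they point out that their robustness results do not cover the modeled dependence between outcome and bridges. They also report that $M$ untilted draws from that law leave a bias of order $1/M$, which worsens as bridges are added. Their remedy is to draw from the tilted working model.

We ask what can be achieved from the $M$ draws themselves. The question arises when cohorts are matched within centers or classrooms, so that a stratum holds only a few source units. It also arises when the source law is available only through a sampler with a fixed budget per target unit.

We make three contributions, all for bounded outcomes and finitely valued bridges with an integer loading. First, we find the exact worst-case limit for the center (Theorem 1). It is exponentially small in $M$, however many bridges enter the tilt. The reason is that a target unit from the same stratum cancels the bridges' part of the normalizing constant. The first stage of LJY averages the target bridges over strata, and we show that this averaging loses the gain (Proposition 2).

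Second, we find the limit for the core, up to constants, simultaneously in both stratum sizes and in the bridge set (Theorem 2). Here each additional binary bridge multiplies the required stratum size. Target units, which carry no outcome, are exponentially more useful for this purpose than fully observed source units (Corollary 1).

Third, for a fixed bridge set and sufficiently large $M/\log n$, we give minimax rates from $n$ strata (Theorem 3). The center is estimable at rate $n^{-1/2}$. The error in the core, or in an exact endpoint at a small fixed nonzero sensitivity, cannot fall below the reciprocal stratum size by more than a logarithmic factor.

These results draw on three lines of work. The closest concerns average effects in fixed-effects panels. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) obtain identified sets that shrink exponentially with panel length, the latter through moment problems and polynomial approximation. Beyhum et al. (2026) construct estimators by approximate operator inversion. When a binary outcome is independent of the bridges, our problem is of that kind, and exponential decay as such is not new. What is new is a limit that is exact and uniform over bridge sets, and a sharp account of how source and target units substitute for each other.

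The second line is the bias of self-normalized importance sampling (Cardoso et al., 2022; Deligiannidis et al., 2024), which is studied without a partial draw from the tilted law. Our cancellation is an instance of the reciprocal importance sampling identity of Gelfand and Dey (1994).

The third is polynomial approximation and moment matching for discrete distributions (Jiao et al., 2015; Wu and Yang, 2016, 2019), used in causal problems by Ma et al. (2021) and Zeng et al. (2024). Theorem 3 follows that method. The quadratically spaced nodes in our lower bounds adapt an idea of Špalek (2008). Bun, Kothari and Thaler (2018) use related dual polynomials to show that entropy approximation needs degree equal, up to logarithms, to the square root of the alphabet size. Theorem 2 has to match two samples with different normalizing constants, and it loses no logarithm.

## 2. Setup and Identification

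### 2.1 The co-drift tilt in small strata

Let $Y\in[0,1]$ be the outcome and $Z$ the vector of bridges, with values in a finite set $\mathcal Z$. The loading $b:\mathcal Z\to\mathbb Z$ has minimum $0$ and maximum $L\ge1$. We call $(\mathcal Z,b)$ the *bridge set*. In the binary instance of LJY, $\mathcal Z=\{0,1\}^q$, $b(z)=\sum_k z_k$ and $L=q$.

Write $\xi=Y+b(Z)$. A stratum with source law $P$ has target law $Q$ given by
$$
\frac{dQ}{dP}=\frac{e^{\gamma\xi}}{C},\qquad C=E_Pe^{\gamma\xi}. \tag{1}
$$
The source laws vary across strata according to an unknown distribution $\Pi$. Define
$$
\mu(P)=E_QY,\qquad V(P)=E_Q\operatorname{Var}_Q(Y\mid Z),\qquad
\mu_1=\int\mu\,d\Pi,\qquad V_1=\int V\,d\Pi .
$$

The sensitivity analysis of LJY adds $\kappa s$ to the exponent, where $s=Y-E_Q(Y\mid Z)$. It then adjusts the coefficient of $\xi$ in each stratum to restore $E_Qb$. Let $\mu_1(\kappa)$ be the resulting target mean. The interval over $|\kappa|\le\bar\kappa$ has benchmark *center* $\mu_1$ and *core* $2\bar\kappa V_1$ (LJY, Theorem 2).

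### 2.2 Assumptions

**Assumption 1 (Co-drift and sampling).** Strata are independent, with $P\sim\Pi$, and (1) holds with a common $\gamma$. Given $P$, a stratum supplies $M\ge1$ draws $(Y_j,Z_j)$ from $P$ and the bridges $Z'_1,\dots,Z'_K$ of $K\ge1$ draws from $Q$, all independent.

**Assumption 2 (Bridge relevance).** For some $\varepsilon>0$, $\operatorname{Cov}_P\{b(Z),\xi\}\ge\varepsilon$ for $\Pi$-almost every $P$.

With a tilde denoting an independent copy,
$$
\operatorname{Cov}(b,\xi)=\tfrac12E\{(b-\tilde b)(\xi-\tilde\xi)\}. \tag{2}
$$
The integrand is nonnegative, because $b$ is an integer and $|Y-\tilde Y|\le1$. A tilt with density at least $p$ therefore has covariance at least $p^2\varepsilon$. Thus Assumption 2 gives the relevance condition of LJY, for the scalar loading $b$, on every compact set of tilts.

**Proposition 1 (Identification of the drift).** *Under Assumptions 1 and 2, $\gamma$ is the unique root of*
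$$
\Psi(g)=E\big[e^{g\xi_1}\{b(Z_1)-b(Z_1')\}\big].
$$

*Proof.* Given $P$, the expectation is $(E_Pe^{g\xi})\{B(g)-B(\gamma)\}$, where $B(g)$ is the mean of $b$ under the $g$-tilt of $P$. The derivative of $B$ is the tilted covariance (2), which is positive. So $\Psi(g)$ has the sign of $g-\gamma$. ∎

This is an estimating equation of the Mantel and Haenszel (1959) type. One matched pair per stratum thus identifies the drift.

For a functional $\theta$ of $\Pi$, define its *ambiguity* at the drift $\gamma$ by
$$
\Delta(\theta)=\sup|\theta(\Pi)-\theta(\Pi')|.
$$
The supremum is over pairs that satisfy Assumption 2 and give the same law for the data of a stratum. It is the worst-case length of the identified set, so no number of strata reduces it.

For the rest of this section we take $\gamma>0$. A negative drift is covered by replacing $(Y,b)$ with $(1-Y,L-b)$. Put
$$
\Lambda=e^\gamma,\qquad \tau=\tanh(\gamma/4),\qquad N=M+K .
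$$

### 2.3 The center

**Theorem 1 (Exact limit for the center).** *Under Assumptions 1 and 2 with $\gamma>0$, the following hold for all $M,K\ge1$.*

*(i) For every bridge set,*
$$
\tau^M\le\Delta(\mu_1)\le\frac1{T_M\{\coth(\gamma/2)\}}=\frac{2\tau^M}{1+\tau^{2M}} .
$$

*(ii) If $L\ge2$, then*
$$
\Delta(\mu_1)\ge\frac{1-e^{-\gamma L/2}}{T_M\{\coth(\gamma/2)\coth(\gamma L/4)\}} .
$$

*Hence $\Delta(\mu_1)$ tends to the upper bound in (i) as $L\to\infty$. Both lower bounds hold for binary outcomes, even if the target bridge law of every stratum is revealed.*

*Proof sketch; full proof in Web Appendix A.* The obstacle is $1/C$, since $C$ ranges over $[1,\Lambda^{L+1}]$. However,
$$
\frac1C=\frac DA,\qquad D=E_Qe^{-\gamma b(Z)},\qquad A=E_Pe^{\gamma Y}\in[1,\Lambda]. \tag{3}
$$
One target unit estimates $D$ without bias, so only $1/A$ has to be approximated. For (ii) we construct two lines of source laws that meet at a signed measure with $C=0$, and extrapolate along both to that point. ∎

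The next result shows that the target unit must be linked to its stratum.

**Proposition 2 (Pooled target bridges).** *Keep Assumptions 1 and 2, with $\gamma>0$ and $L\ge2$. Suppose one knows only $\gamma$, the joint law of the $M$ source units of a stratum, and the marginal law of $Z_1'$. Then the ambiguity of $\mu_1$ is at least $\tanh^M\{\gamma(L-1)/4\}$, which tends to one as $L\to\infty$.*

The proof is in Web Appendix A.

**Remark 1 (Consequences for robustness).** The cohort propensity is the known constant $K/N$, yet $\mu_1$ is not identified. In this design, therefore, the double robustness in Lemma 1 of LJY cannot extend to arbitrary errors in the source law. Their proof treats an error in the conditional mean with the tilt shift correct.

Identity (3) provides a different protection. For working values $\tilde\mu$ and $\tilde A$ in a stratum, the statistic
$$
\tilde\mu+(Y_1-\tilde\mu)\,e^{\gamma\{\xi_1-b(Z_1')\}}/\tilde A
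$$
has conditional bias $(A/\tilde A-1)\{\mu(P)-\tilde\mu\}$. A correct source law for $Y$ alone makes this zero. Together with Proposition 1, this gives the center without a model for the dependence between outcome and bridges.

### 2.4 The core

**Theorem 2 (Sharp limit for the core).** *Under Assumptions 1 and 2 with $\gamma>0$, for all $M,K\ge1$ and every bridge set,*
$$
\Delta(V_1)\asymp M\tau^M+\min\Big\{1,\ \sum_{z\in\mathcal Z}\big(K+Me^{-\gamma b(z)/2}\big)^{-2}\Big\}. \tag{4}
$$
*The implied constants depend only on $\gamma$. The lower bound holds for binary outcomes.*

*Proof sketch; full proof in Web Appendix B.* The contribution of a bridge pattern involves the reciprocal of its probability. We approximate this reciprocal from target or from source units, whichever is better for that pattern. For the lower bound, every pattern but one receives an independent random mass and an outcome that is either deterministic or random. Two such priors are matched to degree $N$. Reweighting them by the two normalizing constants makes the observed laws exactly equal. ∎

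**Corollary 1 (Binary instance).** *In the setting of Theorem 2, take $q$ binary bridges and $0<\delta\le\delta_0$. The threshold $\delta_0$ and the implied constants depend only on $\gamma$.*

*(i) With $K=1$, the least $M$ for which $\Delta(\mu_1)\le\delta$ is of order $\log(1/\delta)$.*

*(ii) With $K=1$, the least $M$ for which $\Delta(V_1)\le\delta$ is of order $(1+e^\gamma)^{q/2}\delta^{-1/2}$.*

*(iii) Over all designs, the least $M+K$ for which $\Delta(V_1)\le\delta$ is of order $2^{q/2}\delta^{-1/2}$. This order is attained with $M\asymp\log(1/\delta)$.*

*Proof.* Part (i) follows from Theorem 1.

For (ii), the sum in (4) is at most $\sum_ze^{\gamma b(z)}/M^2=(1+e^\gamma)^q/M^2$, and $M\tau^M\lesssim M^{-2}$. Conversely, small ambiguity forces every summand below $1/4$. Then $Me^{-\gamma b(z)/2}\ge1$ for every $z$, so the sum is at least $(1+e^\gamma)^q/(4M^2)$.

For (iii), the sum lies between $2^q/N^2$ and $2^q/K^2$, and a sufficiently large multiple of $\log(1/\delta)$ source units controls $M\tau^M$. ∎

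**Remark 2 (Scope of Theorems 1 and 2).** These are worst-case statements about the population law of a stratum. They do not conflict with the identification theorem of LJY, which takes each conditional source law as known. They place no bound on sampling variance, and the constant $\varepsilon$ may vary between the populations compared. The next section accounts for sampling error and fixes $\varepsilon$.

## 3. Estimation and Minimax Rates

Fix a bridge set with $|\mathcal Z|\ge3$, a bound $\bar\gamma>0$, and $0<\varepsilon\le1/8$. Let $\mathcal R_n(\theta)$ be the minimax expected absolute error for $\theta$ from $n\ge2$ strata. The maximum is over unknown $|\gamma|\le\bar\gamma$ and all $\Pi$ that satisfy Assumption 2 with this $\varepsilon$. Put
$$
\rho_n=\log(2+\sqrt n\,M/N).
$$

**Theorem 3 (Minimax rates).** *Under Assumption 1, there is a constant $c_0$ such that, whenever $M\ge c_0\log n$ and $K\ge1$,*
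$$
\mathcal R_n(\mu_1)\asymp n^{-1/2},\qquad
\mathcal R_n(V_1)\asymp n^{-1/2}+\frac1{N\rho_n}.
$$
*There is also $\kappa_0>0$ such that, for $0<|\kappa|\le\kappa_0$ and over the models in which $\mu_1(\kappa)$ is defined,*
$$
\mathcal R_n\{\mu_1(\kappa)\}\gtrsim\frac{|\kappa|}{N\rho_n}.
$$
*All constants depend only on the bridge set, $\bar\gamma$ and $\varepsilon$.*

*Proof sketch; full proof in Web Appendix C.* We estimate the drift by Proposition 1 and turn source units into tilted draws by rejection sampling. Pairs with equal bridges estimate the within-pattern variances, and a polynomial correction handles rare patterns. The lower bounds use one rare pattern, whose variance can affect the data only when two source units fall in it. ∎

With one target unit per stratum, the center is therefore estimable at rate $n^{-1/2}$ from $O(\log n)$ source units per stratum. The core is estimable at that rate if and only if $M\gtrsim\sqrt n/\log n$.

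## 4. Numerical Illustration

Table 1 evaluates the bounds for the center at $\gamma=1$, the largest drift in the binary study of LJY. For scale, their sensitivity intervals at that drift have widths $0.030$ at $\bar\kappa=0.1$ and $0.119$ at $\bar\kappa=0.4$.

**Table 1.** Bounds on the ambiguity of the center with $q$ binary bridges, $\gamma=1$.

| | $M=1$ | $M=2$ | $M=3$ | $M=5$ | $M=10$ |
|---|---|---|---|---|---|
| Linked, any $q$, lower bound | 0.245 | 0.060 | 0.015 | 0.0009 | $7.8\times10^{-7}$ |
| Linked, any $q$, upper bound | 0.462 | 0.120 | 0.029 | 0.0018 | $1.6\times10^{-6}$ |
| Pooled, $q=6$, lower bound | 0.848 | 0.720 | 0.610 | 0.439 | 0.193 |
| Pooled, $q=10$, lower bound | 0.978 | 0.957 | 0.936 | 0.895 | 0.801 |

*Note.* Entries are rounded values of the formulas in Theorem 1(i) and Proposition 2.

## 5. Discussion

The parts of a bridge-anchored analysis depend on the working model to very different degrees. The drift needs one matched pair per stratum. The ambiguity of the center falls exponentially in the number of source units, uniformly over bridge sets, provided target units stay linked to their strata. The core needs strata that grow exponentially with the number of binary bridges. Adding bridges may narrow the core, but in small strata the amount of narrowing cannot in general be verified without a model.

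Three questions remain open. For the exact endpoints $\mu_1(\pm\bar\kappa)$ we prove only a lower bound. Theorem 3 fixes the bridge set, so it does not give the finite-sample counterpart of (4). Finally, we do not treat unbounded outcomes, including the Gaussian instance of LJY.

## References

Achieser, N. I. (1956). *Theory of Approximation.* Ungar.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Proceedings of STOC 2018.*

Cardoso, G., Samsonov, S., Thin, A., Moulines, E. and Olsson, J. (2022). BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

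Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society B* 56, 501–514.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2835–2885.

Lee, D., Jeon, S. and Yang, S. (2026). Bridge-anchored partial identification of a target mean under outcome-model drift. arXiv:2609.36132.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

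Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22, 719–748.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Web Appendix A: Proofs for the Center

Throughout the appendices, $z_0$ and $z_1$ are patterns with $b(z_0)=0$ and $b(z_1)=L$. We write
$$
a=\coth(\gamma/2)=\frac{\Lambda+1}{\Lambda-1}=\frac{\tau+\tau^{-1}}2 .
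$$

### A.1 Proof of the upper bound in Theorem 1

Call a function of $P$ *observable* if it is a linear combination of products of at most $M$ source means $E_Pf(Y,Z)$ and at most $K$ target means $E_Qg(Z)$. Assigning a different unit to each factor gives an unbiased estimator, so the $\Pi$-average of an observable function is identified. If a stratum functional is uniformly within $\delta$ of an observable function, its average has ambiguity at most $2\delta$.

Define
$$
R_m(u)=T_m\Big(\frac{\Lambda+1-2u}{\Lambda-1}\Big)\Big/T_m(a).
$$
Then $R_m(0)=1$, and on $[1,\Lambda]$ we have $|R_m|\le1/T_m(a)=2\tau^m/(1+\tau^{2m})$. By (3),
$$
\tfrac12+E_P\{(Y-\tfrac12)e^{\gamma\xi}\}\,D\,\frac{1-R_M(A)}A
=\mu(P)-\{\mu(P)-\tfrac12\}R_M(A).
$$
The left side is observable, because $\{1-R_M(A)\}/A$ is a polynomial of degree $M-1$. It differs from $\mu(P)$ by at most $1/\{2T_M(a)\}$. ∎

### A.2 Proof of the lower bound in Theorem 1(i)

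We use two classical facts.

* For $a>1$, the error of best uniform approximation of $1/(a-x)$ on $[-1,1]$ by polynomials of degree at most $M$ is $(a-\sqrt{a^2-1})^M/(a^2-1)$. This is due to Chebyshev (Achieser, 1956, Chapter II).
* For a continuous $f$ on a compact interval, there are two probability measures with the same first $M$ moments whose integrals of $f$ differ by twice the error of best degree-$M$ approximation (see Wu and Yang, 2016).

With $x=1-2p$, put
$$
f_\gamma(p)=\frac{\Lambda p}{1+(\Lambda-1)p}=\frac{a+1}2-\frac{a^2-1}{2(a-x)}. \tag{A.1}
$$
Since $a-\sqrt{a^2-1}=\tau$, there are two laws for $p\in[0,1]$ with the same first $M$ moments under which the means of $f_\gamma(p)$ differ by $\tau^M$.

Under $P$, let $Y$ be Bernoulli$(p)$ and let $Z$ be independent of $Y$ and uniform on $\{z_0,z_1\}$. Assumption 2 holds with $\varepsilon=L^2/4$. The target bridge law is free of $p$, the source likelihood is a polynomial of degree $M$ in $p$, and $\mu(P)=f_\gamma(p)$. The two laws for $p$ therefore give the same observed law, and centers that differ by $\tau^M$. ∎

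### A.3 Proof of Theorem 1(ii)

Let $\eta=e^{-\gamma L/2}$, $r_-=(1+\eta/\Lambda)^{-1}$ and $r_+=(\eta+1/\Lambda)^{-1}$. For $j\in\{0,1\}$ and $r\in[r_-,r_+]$, put
$$
\theta=\frac{1+\eta\Lambda^{-j}-1/r}{1-1/\Lambda}\in[0,1].
$$
Let $P_{j,r}$ have masses
$$
r(1-\theta)\ \text{ at }(0,z_0),\qquad r\theta/\Lambda\ \text{ at }(1,z_0),\qquad r\eta\Lambda^{-j}\ \text{ at }(j,z_1).
$$
These sum to one. Tilting turns them into masses proportional to $1-\theta$, $\theta$ and $1/\eta$. Thus $Q(Z=z_1)=1/(1+\eta)$ for every $(j,r)$, and $\mu(P_{j,r})=(j+\eta\theta)/(1+\eta)$. Changing $j$ from $0$ to $1$ lowers $\theta$ by $\eta$, so
$$
\mu(P_{1,r})-\mu(P_{0,r})=1-\eta. \tag{A.2}
$$
The masses are affine in $r$, and their extensions to $r=0$ do not depend on $j$.

Let $r_0,\dots,r_M$ be the extreme points of $T_M$, mapped affinely to $[r_-,r_+]$. Let $\lambda_i$ be the Lagrange weights satisfying $\sum_i\lambda_if(r_i)=f(0)$ whenever $\deg f\le M$. Their signs alternate, so applying this formula to the mapped $T_M$ gives
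$$
T:=\sum_i|\lambda_i|=T_M\Big(\frac{r_++r_-}{r_+-r_-}\Big)=T_M\Big(a\,\frac{1+\eta}{1-\eta}\Big).
$$
Both $\Pi_+$ and $\Pi_-$ choose $r_i$ with probability $|\lambda_i|/T$. Under $\Pi_+$, set $j=1$ exactly when $\lambda_i>0$. Under $\Pi_-$, do the reverse.

For any polynomial $F$ of degree at most $M$ in the masses,
$$
\int F\,d(\Pi_+-\Pi_-)=\frac1T\sum_i\lambda_i\{F(P_{1,r_i})-F(P_{0,r_i})\}
=\frac{F(P_{1,0})-F(P_{0,0})}T=0 .
$$
The observed laws therefore agree. By (A.2) and $\sum_i\lambda_i=1$, the centers differ by $(1-\eta)/T$. Also $(1+\eta)/(1-\eta)=\coth(\gamma L/4)$. Assumption 2 follows from (2), since $L\ge2$ and each of the finitely many source laws charges both patterns. ∎

### A.4 Proof of Proposition 2

Consider strata of type I, supported on $\{(0,z_0),(1,z_1)\}$, and of type II, supported on $\{(1,z_0),(0,z_1)\}$. With $p=P(Z=z_1)$, the target probability of $z_1$ is $f_{\gamma(L+1)}(p)$ in type I and $f_{\gamma(L-1)}(p)$ in type II.

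Fix $0<d<\tanh^M\{\gamma(L-1)/4\}$. By Section A.2, each type has a high and a low law for $p$ with the same first $M$ moments and a gap greater than $d$ in the mean target probability of $z_1$. Contract $p$ slightly and affinely toward $1/2$. This preserves the moment equalities and gives Assumption 2. Then mix the high law with the low one to make the gap exactly $d$.

Compare an equal mixture of high I and low II with an equal mixture of low I and high II. The source laws and the pooled target bridge laws agree. Since $\mu(P)$ equals $Q(Z=z_1)$ in type I and $1-Q(Z=z_1)$ in type II, the centers differ by $d$. ∎

## Web Appendix B: Proof of Theorem 2

Implied constants in this appendix depend only on $\gamma$. Write $\beta_z=e^{\gamma b(z)}$, $Q_z=Q(Z=z)$ and $\sigma_z^2=\operatorname{Var}_Q(Y\mid Z=z)$. Then $V(P)=\sum_zQ_z\sigma_z^2$, where patterns of probability zero contribute zero.

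### B.1 The upper bound

The Fejér polynomial
$$
\Phi_d(u)=\frac{1-T_d(1-2u)}{2d^2u}
$$
has degree $d-1$ and satisfies $\Phi_d(\sin^2t)=\sin^2(dt)/(d^2\sin^2t)$. Hence $\Phi_d(0)=1$, and on $[0,1]$ we have $0\le\Phi_d\le1$ and $u\Phi_d(u)\le d^{-2}$.

Put $A_z=E_P(e^{\gamma Y};Z=z)$ and
$$
G_z=A_z\,E_P(Y^2e^{\gamma Y};Z=z)-\{E_P(Ye^{\gamma Y};Z=z)\}^2=A_z^2\sigma_z^2 .
$$
By (3), $Q_z=\beta_zA_zD/A$. We give two observable approximations to $Q_z\sigma_z^2$.

*Using target units.* Suppose $M,K\ge2$, and let $R(u)=R_{M-1}(u)\{1-R'_{M-1}(0)u\}$. Then $R(0)=1$ and $R'(0)=0$. The roots of $R_{M-1}$ lie in $[1,\Lambda]$, so $|R'_{M-1}(0)|\le M$ and $|R|\lesssim M\tau^M$ on that interval. We have
$$
\beta_z^2G_zD^2\,\frac{1-R(A)}{A^2}\,\frac{1-\Phi_K(Q_z)}{Q_z}
=Q_z\sigma_z^2\{1-R(A)\}\{1-\Phi_K(Q_z)\}.
$$
The left side has source degree at most $M$ and target degree at most $K$. Its error is $\lesssim Q_zM\tau^M+K^{-2}$. If $M=1$ or $K=1$, the zero function satisfies the same bound.

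*Using source units.* Suppose $M\ge3$, and let $m=\lceil M/2\rceil$. We have
$$
\beta_zG_zD\,\frac{1-R_m(A)}A\,\frac{1-\Phi_m(A_z/\Lambda)}{A_z}
=Q_z\sigma_z^2\{1-R_m(A)\}\{1-\Phi_m(A_z/\Lambda)\}.
$$
The left side has source degree $2m-1\le M$ and target degree one. Since $C\ge1$, we have $Q_z\le\beta_zA_z$. The error is therefore at most $2\tau^m+\Lambda\beta_z/m^2\lesssim\beta_z/M^2$. If $M\le2$, the zero function satisfies the same bound.

Use the first approximation when $K\ge M\beta_z^{-1/2}$, and the second otherwise. Summing over $z$ gives an error
$$
\lesssim M\tau^M+\sum_z(K+M\beta_z^{-1/2})^{-2}.
$$
Together with $\Delta(V_1)\le1/4$, this proves the upper bound. ∎

### B.2 Extrapolation weights

**Lemma B.1.** *For $m\ge1$ there are weights $\ell_0,\dots,\ell_m$ such that, for every $h>0$ and every polynomial $f$ of degree at most $m$,*
$$
\sum_i\ell_if\{h(1+i^2)\}=f(0),\qquad\text{and}\qquad |\ell_i|\le\frac8{1+i^2}\,e^{-i^2/(2m)} .
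$$
*In particular, $\sum_i|\ell_i|e^{i^2/(2m)}\le17$.*

*Proof.* The Lagrange weights are $\ell_i=\prod_{j\ne i}(1+j^2)/(j^2-i^2)$. The product of the denominators has absolute value $m!^2$ for $i=0$ and $(m-i)!(m+i)!/2$ for $i\ge1$. Also
$$
\prod_{j=0}^m(1+j^2)\le m!^2\,\frac{\sinh\pi}\pi\le4\,m!^2,\qquad
\frac{m!^2}{(m-i)!(m+i)!}=\prod_{j=1}^i\Big(1-\frac{2j-1}{m+j}\Big)\le e^{-i^2/(2m)} .
$$
These give the bound on $\ell_i$. Finally, $\sum_{i\ge0}(1+i^2)^{-1}<2.1$. ∎

The next lemma makes the weights small enough to absorb both normalizing constants.

**Lemma B.2.** *For $B\ge1$ there are $h\asymp(M+K\sqrt B)^{-2}$, with absolute constants, finitely many nodes $u_i\ge h$, and weights $\lambda_i$ such that*
$$
\sum_i\lambda_if(u_i)=f(0)\quad(\deg f\le N),\qquad
\sum_i|\lambda_i|(1+u_i)^M(1+Bu_i)^K\le30 .
$$

*Proof.* Let $d=\lceil(\pi/2)\sqrt{1+B}\,\rceil$ and
$$
\psi(u)=\frac{1-T_d\big\{1-2(1+Bu)\sin^2\frac{\pi}{2d}\big\}}{2(1+Bu)} .
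$$
This is a polynomial of degree $d-1$ with $\psi(0)=1$. For $u\in[0,1]$ the argument of $T_d$ lies in $[-1,1]$, so $0\le(1+Bu)\psi(u)\le1$.

Apply Lemma B.1 with $m=N+Kd$ and $h=1/(2m^2)$. Put $u_i=h(1+i^2)\le1$ and $\lambda_i=\ell_i\psi(u_i)^K$. The identity holds because $f\psi^K$ has degree at most $m$. Since $(1+u_i)^M\le e^{(1+i^2)/(2m)}$, the weighted sum is at most $17e^{1/2}<30$. ∎

### B.3 The lower bound: the sum over patterns

*Step 1: priors for one pattern.* For each $z\ne z_0$, apply Lemma B.2 with $B=B_z=\Lambda\beta_z$, and write $h_z$ for the resulting $h$. Draw a mass $U_z$ equal to $u_i$ with probability $\alpha_z|\lambda_i|/u_i$, where $\alpha_z$ is the normalizing factor.

Call the pattern *mixed* if $\theta_z=1/2$, and *pure* if $\theta_z$ is uniform on $\{0,1\}$. Under the plus prior, the pattern is mixed when $\lambda_i>0$ and pure otherwise. Under the minus prior, these roles are reversed.

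Consider a monomial of degree $r\le N$ in $\{U_z\theta_z,\,U_z(1-\theta_z)\}$. For $r\le1$, its conditional mean given $U_z$ is the same for both types. For $r\ge2$, its two prior means differ by a multiple of $\sum_i\lambda_iu_i^{r-1}=0$. All these moments therefore agree.

*Step 2: two observationally equivalent populations.* Draw the patterns independently and form the measure
$$
x=\delta_{(0,z_0)}+\sum_{z\ne z_0}U_z\,\mathrm{Bernoulli}(\theta_z)\otimes\delta_z .
$$
Let $\nu_\pm$ be its two laws. Every polynomial in $x$ of degree at most $N$ has the same mean under both, and we write $E$ for such common means.

Put $S(x)=\int dx$ and $C(x)=\int e^{\gamma\xi}dx$. Let $\Pi_\pm$ be the law of $P=x/S(x)$ under
$$
\frac{S(x)^MC(x)^K}{\mathcal N}\,\nu_\pm(dx),\qquad \mathcal N=E(S^MC^K).
$$
Given $x$, the probability of any stratum record is a polynomial of degree $N$ divided by $S^MC^K$. Hence $\Pi_+$ and $\Pi_-$ give the same observed law. Both have finite support, and each source law charges $(0,z_0)$ and the pattern $z_1$. Assumption 2 follows from (2).

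*Step 3: the gap in the core.* Only mixed patterns contribute to $V$, and
$$
V(P)=\frac{c_\gamma}{C(x)}\sum_{z\ne z_0}\beta_zU_z\mathbf 1(\theta_z=\tfrac12),\qquad
c_\gamma=\frac{\Lambda}{2(1+\Lambda)} .
$$
Let $F=S^MC^{K-1}$. Let $f_z(u)$ be its mean over the other patterns when $U_z=u$ and $\theta_z=1/2$. This is a polynomial of degree less than $N$, and it is the same under both priors. By Lemma B.2,
$$
\int F\,U_z\mathbf 1(\theta_z=\tfrac12)\,d(\nu_+-\nu_-)=\alpha_z\sum_i\lambda_if_z(u_i)=\alpha_zf_z(0).
$$
Consequently
$$
V_1(\Pi_+)-V_1(\Pi_-)=\frac{c_\gamma\Omega}{\mathcal N},\qquad
\Omega=\sum_{z\ne z_0}\beta_z\alpha_zf_z(0). \tag{B.1}
$$

*Step 4: the normalization.* Let $x_{-z}$ be $x$ with pattern $z$ removed, so that $f_z(0)=EF(x_{-z})$. Since $S(x_{-z})\ge1$ and $C(x_{-z})\ge1$,
$$
F(x)\le F(x_{-z})\,W_z,\qquad W_z=(1+U_z)^M(1+B_zU_z)^K .
$$
The two factors are independent. Lemma B.2 gives $E(U_zW_z)\le30\alpha_z$, and $EW_z\le30\alpha_z/h_z$ because $u_i\ge h_z$.

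The bound on $EW_z$ yields $\alpha_zf_z(0)\ge h_z\,EF/30$. Hence
$$
\Omega\ge\frac{\Sigma\,EF}{30},\qquad \Sigma=\sum_{z\ne z_0}\beta_zh_z .
$$
The bound on $E(U_zW_z)$, together with $C(x)\le1+\sum_zB_zU_z$, yields
$$
\mathcal N=E(FC)\le EF+30\Lambda\Omega .
$$
Thus the gap (B.1) is at least
$$
\frac{c_\gamma\Omega}{EF+30\Lambda\Omega}\ge\frac{c_\gamma\Sigma}{30(1+\Lambda\Sigma)}\gtrsim\min(1,\Sigma).
$$
Finally, $\beta_zh_z\asymp(K+M\beta_z^{-1/2})^{-2}$. The omitted term for $z_0$ is the smallest in (4), so restoring it at most doubles the sum. ∎

### B.4 The lower bound: the exponential term

Use the strata of Section A.2, for which $V(P)=f_\gamma(p)\{1-f_\gamma(p)\}=\partial_\gamma f_\gamma(p)$. Let $\omega$ be the arcsine probability measure for $x=1-2p$. The Poisson kernel expansion
$$
\frac1{a-x}=\frac1{\sqrt{a^2-1}}\Big\{1+2\sum_{k\ge1}\tau^kT_k(x)\Big\}
$$
and (A.1) give $\int T_kf_\gamma\,d\omega=-\tau^k/\{2\sinh(\gamma/2)\}$ for $k\ge1$. Differentiating in $\gamma$,
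$$
\int T_kV\,d\omega=-\frac{\{k-\cosh(\gamma/2)\}\,\tau^k}{4\sinh^2(\gamma/2)} .
$$
Take $k=M+\lceil\cosh(\gamma/2)\rceil$. The probability measures $(1\pm T_k)\,d\omega$ have the same first $M$ moments, so they give the same observed law. Their values of $V_1$ differ by $\gtrsim M\tau^M$. With Section B.3, this proves Theorem 2. ∎

## Web Appendix C: Proof of Theorem 3

### C.1 The drift and the center

Split the strata into two halves. On the first half, let $g$ minimize $|\hat\Psi|$ over $[-\bar\gamma,\bar\gamma]$, where $\hat\Psi$ is the sample version of $\Psi$. The proof of Proposition 1 and (2) give
$$
|g-\gamma|\lesssim|\Psi(g)|\le2\sup|\hat\Psi-\Psi| .
$$
The supremum is at most $|(\hat\Psi-\Psi)(0)|+\int|\hat\Psi'-\Psi'|$, and the summands are bounded. Hence $E|g-\gamma|\lesssim n^{-1/2}$.

Condition on $g$ and turn to the second half. Keep each source unit with probability $e^{g\xi}/\max\{1,e^{g(L+1)}\}$, which is at least $p_0=e^{-\bar\gamma(L+1)}$. Given their number, the kept units are independent draws from the $g$-tilt $Q^g$ of $P$. The densities $dQ^g/dQ$ and $dQ/dQ^g$ are uniformly $1+O(|g-\gamma|)$.

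Let $m_1=\lfloor p_0M/4\rfloor$. For $c_0$ large, $m_1\ge2$ and at least $2m_1$ units are kept except with probability $e^{-p_0M/8}\le1/n$. On the exceptional event, set the statistics below to zero. This adds $O(1/n)$ to their bias.

The first kept outcome has mean $\mu(P)+O(|g-\gamma|)$. Averaging it over strata gives $\mathcal R_n(\mu_1)\lesssim n^{-1/2}$.

### C.2 The upper bound for the core

From the first $m_1$ kept units form
$$
\hat G_z=\binom{m_1}2^{-1}\sum_{i<j}\tfrac12(Y_i-Y_j)^2\,\mathbf 1(Z_i=Z_j=z).
$$
Its mean is $(Q^g_z)^2\operatorname{Var}_{Q^g}(Y\mid Z=z)$.

As a counting sample, take the next $m_1$ kept bridges if $K\le M$, and the $K$ target bridges otherwise. Denote its size by $m-1$, so that $m\asymp N$. The count $X_z$ of pattern $z$ is Binomial$(m-1,u)$ and is independent of $\hat G_z$. Here $u$ is $Q_z^g$ or $Q_z$, and we may assume $u>0$. Counting overlaps between pairs gives $E\hat G_z^2\lesssim(u^2+u/M)^2$.

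Let $k=\lceil\rho_n/5\rceil$, which is at most $m$ for $c_0$ large. Define $\chi(j)$ by the polynomial identity
$$
\sum_{j=0}^m\chi(j)\binom mj o^j=\Phi_k\Big(\frac{mo}{4k}\Big).
$$
Then $\chi(0)=1$ and $\chi(j)=0$ for $j\ge k$. The absolute coefficients of $\Phi_k$ sum to at most $T_k(3)\le6^k$, and $\binom mj\ge(m/j)^j$. Hence $|\chi|\le6^k$.

The estimator is the average over strata of $\sum_z\hat G_zH(X_z)$, where
$$
H(j)=\frac m{j+1}\{1-\chi(j+1)\}.
$$

*Bias.* Put $o=u/(1-u)$ and $y=mo/(4k)$. Shifting the binomial index gives
$$
u\,EH(X_z)=1-(1+o)^{-m}\Phi_k(y).
$$
For all $y\ge0$ we have $y|\Phi_k(y)|\le k^{-2}\max\{1,(4y)^k\}$. Bernoulli's inequality gives $(1+o)^m\ge(1+4y)^k$. Since $u\le4ky/m$, it follows that
$$
|u^2EH(X_z)-u|\le\frac4{mk},
$$
and this extends to $u=1$ by continuity.

The statistic therefore has mean $E_{Q^g}\operatorname{Var}_{Q^g}(Y\mid Z)+O\{|g-\gamma|+1/(Nk)\}$. The residual variance is the minimum of $E\{Y-f(Z)\}^2$ over $f$ with values in $[0,1]$, so it is Lipschitz in total variation. The bias for $V(P)$ is thus $O\{|g-\gamma|+1/(N\rho_n)\}$.

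*Variance.* We use $E\{m/(X_z+1)\}^2\le2/u^2$ and $\Pr(X_z<k)\le2^ke^{-(m-1)u/2}$. They give
$$
E\{\hat G_zH(X_z)\}^2\lesssim(u^2+u/M)^2\big\{u^{-2}+72^km^2e^{-(m-1)u/2}\big\}\lesssim1+72^k/M^2 .
$$
Now $72^{k/2}\le9e^{\rho_n/2}\lesssim e^{\rho_n}/\rho_n$. The standard deviation of the average is therefore
$$
\lesssim\frac1{\sqrt n}+\frac{2+\sqrt n\,M/N}{\sqrt n\,M\rho_n}\lesssim\frac1{\sqrt n}+\frac1{N\rho_n}. \qquad∎
$$

### C.3 The lower bounds for the center and the core

Take $\gamma=0$ and a third pattern $z_*$. For $u\le1/2$, let
$$
P_{u,\theta}=\frac{1-u}2\{\delta_{(0,z_0)}+\delta_{(1,z_1)}\}+u\,\mathrm{Bernoulli}(\theta)\otimes\delta_{z_*} .
$$
By (2), its relevance covariance is at least $L(L+1)/16\ge1/8$.

We use Le Cam's two-point bound: if the full samples under two models are within $1/2$ in total variation, the minimax absolute error is at least a quarter of the gap in the functional.

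The laws $P_{1/2,0}$ and $P_{1/2,1/2}$ differ in both $\mu$ and $V$. Mixing them with weights $1/2\pm c/\sqrt n$, for a small constant $c$, gives the lower bound $n^{-1/2}$ for both functionals. This holds even if every $P$ is revealed.

For the other term, let $k=\lceil\rho_n\rceil\le N$, $h=1/(1000Nk)$ and $u_i=h(1+i^2)$ for $0\le i\le k$. Take $\ell_i$ from Lemma B.1 with $m=k$. Put $w_i=\alpha\ell_i/u_i$, where $\alpha>0$ is chosen so that $\sum_i|w_i|=1$. Then
$$
\alpha\ge h/17,\qquad \sum_iw_iu_i=\alpha,\qquad \sum_i|w_i|u_i\le17\alpha,\qquad \sum_iw_iu_i^r=0\quad(2\le r\le k+1).
$$
Let $\Pi_\pm$ choose $u_i$ with probability $|w_i|$. Make $z_*$ mixed when $\pm w_i>0$ and pure otherwise, as in Section B.3. The two centers are equal. The two values of $V_1$ differ by $\alpha/4$ and sum to at most $17\alpha/4$.

Condition on the numbers $j$ of source units and $j'$ of target units in $z_*$. The conditional law of the record does not depend on $u$, and it is the same for the mixed and pure types when $j\le1$. The difference between the mixed and pure record laws is therefore a polynomial in $u$. In total variation, its coefficients are bounded by those of
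$$
\sum_{j\ge2}\sum_{j'\ge0}\binom Mj\binom K{j'}u^{j+j'}(1+u)^{N-j-j'},
$$
and hence by those of $M^2u^2(1+2u)^N$.

The weights $w_i$ remove the powers from $2$ to $k+1$. Since $u_k\le k/(500N)$ and $\binom Nr\le(eN/r)^r$, the distance between the two laws of one stratum is at most
$$
M^2u_k^2\sum_{r\ge k}\Big(\frac{2eNu_k}k\Big)^r
\le\frac{M^2}{N^2}\,\frac{2k^2e^{-4k}}{500^2}
\le\frac{M^2}{2N^2}\,e^{-2k}\le\frac1{2n}.
$$
The full samples are thus within $1/2$, and $\mathcal R_n(V_1)\ge\alpha/16\gtrsim1/(N\rho_n)$. ∎

### C.4 The lower bound for the exact endpoints

Fix a stratum from Section C.3, so that $Q=P$, and write $V=V(P)$. For $|\kappa|\le1$ we have $e^{\kappa s}=1+\kappa s+r$ with $0\le r\le\kappa^2s^2$. Hence, for any $f$ with values in $[0,1]$, the mean of $f$ under the $\kappa s$-tilt is within $\kappa^2V$ of $Ef+\kappa E(fs)$.

Apply this to $b/L$ and to $Y$, using $E(bs)=0$ and $E(Ys)=V$. The bridge mean moves by at most $L\kappa^2V$. The outcome mean moves by $\kappa V$, up to an error of at most $\kappa^2V$.

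Now add $g\xi$ to the exponent, with $|g|(L+1)\le1$. The tilted density is at least $e^{-3}$. By (2), the derivative of the bridge mean in $g$ is at least $e^{-6}L(L+1)/16$. For small $|\kappa|$, the bridge equation therefore has a root with
$$
|g|(L+1)\le16e^6\kappa^2V .
$$
The root is unique, because (2) is positive under every tilt. The derivative of the outcome mean in $g$ is at most $(L+1)/4$ in absolute value. So the stratum's endpoint is within $(1+4e^6)\kappa^2V$ of $\mu(P)+\kappa V$.

Averaging under the two priors of Section C.3, the values of $\mu_1(\kappa)$ differ by at least
$$
\frac{|\kappa|\alpha}4\big\{1-17(1+4e^6)|\kappa|\big\}.
$$
This is at least $|\kappa|\alpha/8$ when $\kappa_0$ is small enough. The two-point bound completes the proof. ∎
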